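# Linear-Quadratic Mean-Field Games with Arbitrary Partial Information: A Solvability Classification and an Infinite Regress of Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider open-loop, non-zero sum, linear-quadratic games of mean-field type on a finite horizon, with deterministic coefficients and additive noise. Each player has an arbitrary sub-filtration, which does not depend on the controls. First, we determine which non-degenerate convex state costs give a Nash equilibrium point for all choices of control coefficients, noise, initial state and information. Two players with a scalar state always have exactly one. In every other case the costs must satisfy a proportionality condition. The two-player scalar result also holds for smooth convex costs, strongly convex in the control, with compact convex control domains and no mean-field terms. Finally, we let two players observe an uncontrolled scalar state in independent white noises. If the model is non-degenerate and both have a running state cost on a common set of times of positive measure, then neither equilibrium control is generated by a finite-dimensional Lipschitz filter, linear or nonlinear.

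## 1 Introduction

We study differential games in which several players steer one stochastic differential equation (SDE) of mean-field type, each using a different filtration. A maximum principle reduces such a game to a forward-backward system containing one conditional expectation for each player. Two questions remain. Does this system have a solution? If it does, can the players compute their controls from finitely many filters?

Maximum principles for games with partial information were obtained by An and Øksendal [1] and by Nie, Wang and Yu [17]. Xiao and Zhang [23] treated mean-field SDEs with arbitrary sub-filtrations. They also solved a scalar two-player linear-quadratic (LQ) example, in which both players observe the same Brownian motion and $b_1^2/m_1=b_2^2/m_2$. Its equilibrium is a feedback of one filter and of the mean. Particular asymmetric patterns were studied by Chang and Xiao [7] and by Ye and Shi [24]. Wang, Xiao and Xiong [21] solved three patterns for a backward state equation. With complete information, Chen, Djehiche and Hamadène [8] proved existence under monotonicity conditions, and Eisele [10] showed that deterministic LQ games can lack equilibria. The results for arbitrary information that we know of use a team structure, monotonicity, or a contraction hypothesis on the data; see Radner [18], Ui [20] and Başar [4].

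The second question is the problem of forecasting the forecasts of others, which goes back to Willman [22] and Townsend [19]. For nested information, Lessard and Nayyar [15] found finite-dimensional solutions of a team problem. For stationary models with exogenous ARMA signals, Huo and Takayama [13] proved that a finite-state representation always exists. Infinite dimensionality has been proved in stationary models with endogenous signals [6, 13]. Guan, Shames and Summers [12] construct successive best responses of increasing dimension, and Babichenko [2] describes equilibria by kernels with two time variables. As [13] shows, growth of dimension along an iteration does not imply that the limit is infinite dimensional.

We answer the first question by an exact classification of the non-degenerate state costs for which LQ games with additive noise are always solvable. In particular, the example of [23] has a unique equilibrium for every pair of filtrations, without the condition $b_1^2/m_1=b_2^2/m_2$. We answer the second in the negative for the same example, with non-degenerate private Kalman–Bucy observations and simultaneous running costs. The signals are exogenous, so the finite-state phenomenon of [13] does not carry over to this finite-horizon, continuous-time setting. The proof attaches a vector space to each player's strategy and shows that, if either space were finite dimensional, each would have larger dimension than the other.

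Section 2 sets up the game. Section 3 gives the necessary and the sufficient conditions for solvability. Section 4 treats the example with private observations, and Section 5 summarizes the results and their scope.

## 2 Formulation of Problem

Fix $T>0$. We write $M^*$ for a transpose and $C$ for a positive constant whose value may change. Let $w$ be a finite-dimensional standard Brownian motion with augmented filtration $(\mathscr F_t)$. There are $N\ge2$ players. An *information structure* is a family of filtrations $\mathscr G^i_t\subseteq\mathscr F_t$ satisfying the usual conditions. Put $P_i(t)=\mathbb E[\,\cdot\,|\mathscr G^i_t]$; for processes we take the optional projection.

An admissible control of Player $i$ is a $\mathscr G^i$-progressive process $v_i$ in $\mathbb R^{r_i}$ with $\mathbb E\int_0^T|v_i|^2dt<\infty$. The state and costs are
$$
dx=\Big(ax+\bar a\,\mathbb Ex+\sum_{i=1}^Nb_iv_i\Big)dt+c\,dw,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}
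$$
$$
\begin{aligned}
J_i=\tfrac12\mathbb E\Big[&\int_0^T\big(\langle g_ix,x\rangle+\langle\bar g_i\mathbb Ex,\mathbb Ex\rangle+\langle m_iv_i,v_i\rangle\big)dt\\
&+\langle h_ix(T),x(T)\rangle+\langle\bar h_i\mathbb Ex(T),\mathbb Ex(T)\rangle\Big].
\end{aligned}\tag{2}
$$
A *Nash equilibrium point* is an admissible $(u_1,\dots,u_N)$ such that each $u_i$ minimizes $J_i$ when the other control processes are fixed. We call this Problem (MF). We use the following assumptions, the second only for necessity.

**(A1)** All coefficients are deterministic, measurable and bounded. The matrices $g_i(t),\bar g_i(t),h_i,\bar h_i$ are symmetric and positive semidefinite, and $m_i(t)$ is symmetric and uniformly positive definite.

**(A2)** For each $i$, either $h_i$ is positive definite or $g_i(t)$ is positive definite for a.e. $t$.

Call the family $(g_i,h_i)$ *proportional* if $(g_i,h_i)=\lambda_i(g_1,h_1)$ a.e. for constants $\lambda_i>0$. Our solvability condition is the following.

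**(W)** At least one of these holds:

- (a) $n=1$ and $N=2$;
- (b) $n=1$ and $(g_i,h_i)$ is proportional;
- (c) each of the families $(g_i,h_i)$ and $(g_i+\bar g_i,h_i+\bar h_i)$ is proportional.

Writing $v_i=\mathbb Ev_i+(v_i-\mathbb Ev_i)$ splits Problem (MF) into two separate games. The *mean game* has deterministic controls and data $a+\bar a$, $g_i+\bar g_i$, $h_i+\bar h_i$. The *centered game* has controls of mean zero and data $a,g_i,h_i$. An equilibrium of Problem (MF) is exactly a pair of equilibria of these games.

For the centered game, let $\dot\Phi=a\Phi$, $\Phi(0)=I$, and set
$$
z=\Phi^{-1}(x-\mathbb Ex),\quad \xi(t)=\int_0^t\Phi^{-1}c\,dw,\quad X_i(t)=\int_0^t\Phi^{-1}b_i(u_i-\mathbb Eu_i)\,ds,
$$
$$
\beta_i=\Phi^{-1}b_im_i^{-1}(\Phi^{-1}b_i)^*,\quad \gamma_i=\Phi^*g_i\Phi,\quad \mu_i(dr)=\gamma_i(r)dr+\Phi(T)^*h_i\Phi(T)\,\delta_T(dr).
$$
Integrals up to $T$ include the atom at $T$. Each cost is convex in the player's own control. Equilibrium is therefore equivalent to the first-order conditions
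$$
u_i-\mathbb Eu_i=-m_i^{-1}(\Phi^{-1}b_i)^*P_i(t)q_i(t),\qquad q_i(t)=\int_t^T\mu_i(dr)z(r). \tag{3}
$$
Thus equilibria of the centered game correspond one-to-one to mean-zero solutions in $C([0,T];L^2(\Omega))$ of the filtering system
$$
z=\xi+\sum_iX_i,\qquad \dot X_i(t)=-\beta_i(t)P_i(t)q_i(t),\qquad X_i(0)=0. \tag{4}
$$

Likewise, equilibria of the mean game correspond to solutions with $z(0)=x_0$ of
$$
\dot z=-\sum_i\beta_iq_i,\qquad \dot q_i=-\gamma_iz,\qquad q_i(T)=\mu_i(\{T\})z(T), \tag{5}
$$
where $\Phi,\beta_i,\mu_i$ are now formed from the data of that game. Any system of the form (5) can be solved backward from $z(T)=y$. This defines a matrix $\Gamma$ by $z(0)=\Gamma y$. The initial values for which (5) is solvable form the range of $\Gamma$.

## 3 Nash Equilibrium Point

### 3.1 Necessary Conditions

We begin with a deterministic lemma.

**Lemma 3.1.** *Let $\mu_1,\mu_2,\mu_3$ be matrix measures of the above form, in dimension at least two. Suppose that $F_k(t)=\mu_k([t,T])$ is positive definite for $t<T$, and that $\mu_1$ is not a constant multiple of $\mu_2$. Then there are unit vectors $e_k$, a time $s_0\in(0,T)$, and bounded functions $\pi_k\ge0$ vanishing on $[0,s_0]$, such that $\Gamma$ is singular for (5) with $\beta_k=\pi_ke_ke_k^*$, $k=1,2,3$.*

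*Proof.* Suppose that $\Gamma$ is invertible for every such choice. Scaling all $\pi_k$ to zero deforms $\Gamma$ continuously to $I$. Hence $\det\Gamma>0$ for every choice.

Fix $0<s<t<T$, $\lambda>0$, and vectors $e_k$ of arbitrary length. Take
$$
\beta_k=\lambda\delta^{-1}1_{[s,s+\delta]}e_ke_k^*\quad(k=1,2),\qquad \beta_3=\delta^{-1}1_{[t,t+\delta]}e_3e_3^*,
$$
and let $\delta\to0$. The backward solutions stay bounded by Gronwall's inequality. So each $q_k$ changes by $O(\delta)$ across each of the two windows, while $z$ is constant on the intervals outside them.

In the limit, $z=y$ after $t$, and $z=y':=(I+e_3e_3^*F_3(t))y$ on $(s,t)$. Therefore $q_k(s)=M_ky'$, where
$$
M_k=F_k(s)-F_k(t)\Theta,\qquad \Theta=I-(I+e_3e_3^*F_3(t))^{-1}.
$$
It follows that
$$
\Gamma\longrightarrow\big(I+\lambda e_1e_1^*M_1+\lambda e_2e_2^*M_2\big)\big(I+e_3e_3^*F_3(t)\big).
$$
The second factor has positive determinant. The determinant of the first is $\det\big(I_2+\lambda(e_k^*M_ke_l)_{k,l=1,2}\big)$, which must be nonnegative. Letting $\lambda\to\infty$ gives
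$$
(e_1^*M_1e_1)(e_2^*M_2e_2)-(e_1^*M_1e_2)(e_2^*M_2e_1)\ge0 .
$$
Equality holds at $e_1=e_2=e$, so the gradient in $e_2$ vanishes there:
$$
(e^*M_1e)M_2^*e=(e^*M_2e)M_1^*e .
$$
When $e_3$ is small, $e^*M_ke>0$ for all $e\ne0$. Every nonzero vector is then an eigenvector of $(M_2^*)^{-1}M_1^*$. Hence $M_1=pM_2$ for a scalar $p$.

Taking $e_3=0$ shows that $F_1(s)=p_0(s)F_2(s)$ on $(0,T)$ for a scalar function $p_0$. For small $e_3\ne0$, the matrix $\Theta$ has rank one, and
$$
(p_0(s)-p)F_2(s)=(p_0(t)-p)F_2(t)\Theta .
$$
The left side has rank zero or at least two, so both sides vanish. Thus $p_0(s)=p_0(t)$. This makes $\mu_1$ a constant multiple of $\mu_2$, a contradiction. $\square$

**Theorem 3.1 (Necessity).** *Fix $a,\bar a,g_i,\bar g_i,h_i,\bar h_i$ satisfying (A1) and (A2), and suppose that (W) fails. Then there are bounded time-dependent $b_i$, with $m_i=I$, and an information structure for a Brownian motion of dimension at most two, such that:*

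1. *for some $x_0$ and bounded $c$, Problem (MF) has no Nash equilibrium point;*
2. *for $x_0=0$ and $c=0$, it has infinitely many.*

*Proof.* Relabel the players so that proportionality fails for Players 1 and 2. Players not mentioned below receive $b_i=0$. Any bounded positive semidefinite $\beta_i$ is realized by $b_i=\Phi\beta_i^{1/2}$. When $x_0=0$ and $c=0$, zero is an equilibrium of both component games. There are three cases.

*Case 1: $n\ge2$, and the weights of the mean game are not proportional.* Apply Lemma 3.1 to these weights, with $\mu_3=\mu_1$, so that $q_3=q_1$. Give Player 1 the coefficient $\pi_1e_1e_1^*+\pi_3e_3e_3^*$ and Player 2 the coefficient $\pi_2e_2e_2^*$. Then $\Gamma$ is singular. An $x_0$ outside its range gives the first claim, and its kernel gives the second.

*Case 2: $n\ge2$, and the weights of the centered game are not proportional.* Make the same choice for these weights. Take scalar $w$ and complete information.

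If $z$ solves (4), put $\tilde z(t)=\mathbb E[z(t\vee s_0)w(s_0)]$. Then $\tilde z$ solves the singular system (5), with
$$
\tilde z(0)=\mathbb E[\xi(s_0)w(s_0)].
$$
We can choose $c$ so that this vector is outside the range of $\Gamma$, and then (4) has no solution. Conversely, a nonzero solution $\tilde z$ of (5) with $\tilde z(0)=0$ gives the nonzero solution $z=\tilde z\,w(s_0)$ of (4) with $c=0$. All its multiples are solutions too.

*Case 3: $n=1$, $N\ge3$, and $(g_i,h_i)$ is not proportional.* Apply Lemma 3.1 in $\mathbb R^2$ to the measures $\mu_kI_2$, $k=1,2,3$. Take planar $w$. Let Player $k$ observe $\langle e_k,w\rangle$ and have $\beta_k=\pi_k$. For $t\ge s_0$,
$$
P_k(t)w(s_0)=e_ke_k^*w(s_0).
$$
Hence, for a solution $z$ of (4), the planar function $\tilde z(t)=\mathbb E[z(t\vee s_0)w(s_0)]$ solves the singular system of the lemma. We conclude as in Case 2, using $z=\langle\tilde z,w(s_0)\rangle$ for the second claim. $\square$

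### 3.2 Sufficient Conditions

Let $n=1$, fix a player, and drop the index $i$. Let $\alpha$ be the bounded nonnegative solution of the scalar Riccati equation
$$
\dot\alpha=\beta\alpha^2-\gamma,\qquad \alpha(T)=\mu(\{T\}),
$$
and put $\psi(t)=\exp(-\int_0^t\beta\alpha\,ds)$. For $\eta\in C([0,T];L^2(\Omega))$, define
$$
\begin{aligned}
\rho_t(d\sigma,dr)&=1_{\{\sigma\le t,\ \sigma\le r\}}\frac{\psi(t)\psi(r)}{\psi(\sigma)^2}\beta(\sigma)\,\mu(dr)\,d\sigma,\\
(R\eta)(t)&=\int P(\sigma)\eta(r)\,\rho_t(d\sigma,dr).
\end{aligned}\tag{6}
$$
The formula in the next lemma is the usual solution of a tracking problem; compare Kohlmann and Tang [14] and Bank, Soner and Voß [3]. What matters for the game is that $\rho_t$ is positive, has mass less than one, and does not depend on the filtration.

**Lemma 3.2.** *Under (A1), the equation*
$$
\dot X(t)=-\beta(t)P(t)\int_t^T(X+\eta)\,d\mu,\qquad X(0)=0,
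$$
*has the unique solution $X=-R\eta$. The mass of $\rho_t$ is $1-\psi(t)$. Hence $\|R\|\le1-\psi(T)<1$ on $C([0,T];L^2(\Omega))$.*

*Proof.* Put $\theta(t)=\psi(t)^{-1}\int_t^T\psi\eta\,d\mu$. Then $\dot\theta=\beta\alpha\theta-\gamma\eta$, and $X=-R\eta$ satisfies $\dot X=-\beta(\alpha X+P\theta)$. Therefore
$$
\frac d{dt}(\alpha X+\theta)=-\gamma(X+\eta)+\alpha\beta(\theta-P\theta).
$$
Integrate over $[t,T]$ and apply $P(t)$. The last term disappears by the tower property, leaving
$$
\alpha(t)X(t)+P(t)\theta(t)=P(t)\int_t^T(X+\eta)\,d\mu . \tag{7}
$$
So $X$ is a solution.

If $D$ is the difference of two solutions and $q(t)=\int_t^TD\,d\mu$, then
$$
\mathbb E\int_0^TD^2d\mu=\mathbb E\int_0^T\dot Dq\,dt=-\mathbb E\int_0^T\beta(Pq)^2dt .
$$
Both sides must vanish, so $\dot D=0$.

Finally, $\frac d{dt}(\alpha\psi)=-\gamma\psi$ gives $\int_\sigma^T\psi\,d\mu=\alpha(\sigma)\psi(\sigma)$. The mass of $\rho_t$ is thus $\psi(t)\int_0^t\beta\alpha\psi^{-1}d\sigma=1-\psi(t)$. $\square$

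**Theorem 3.2 (Sufficiency).** *Under (A1) and (W), Problem (MF) has exactly one Nash equilibrium point for every information structure. If $n=1$ and $N=2$, its centered part is given by (3), with $z=\xi+X_1+X_2$ and*
$$
X_i=-\sum_{k=0}^\infty(R_iR_j)^kR_i(I-R_j)\xi,\qquad\{i,j\}=\{1,2\}. \tag{8}
$$
*The series converges geometrically in $C([0,T];L^2(\Omega))$, uniformly over all information structures.*

*Proof.* Consider either component game, and suppose that $\mu_i=\lambda_i\mu_1$. Its first-order conditions are those of the single functional
$$
\sum_i\lambda_i^{-1}\mathbb E\int_0^T\langle m_iv_i,v_i\rangle dt+\mathbb E\int_0^T\langle\mu_1(dr)z(r),z(r)\rangle .
$$
This functional is continuous, coercive and strictly convex on the Hilbert space of control profiles. It therefore has exactly one critical point. This is the classical team argument [18], and it settles case (c).

If $n=1$, the backward system (5) has nonnegative coefficients. Starting from $z(T)=1$ gives $q_i\ge0$ and $z\ge1$. Hence $\Gamma\ge1$, and the mean game has a unique equilibrium for every $N$; compare the scalar theory in [11]. Together with the team argument for the centered game, this settles (b).

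In case (a), only the centered game remains. By Lemma 3.2, system (4) is equivalent to
$$
X_1=-R_1(\xi+X_2),\qquad X_2=-R_2(\xi+X_1). \tag{9}
$$
Since $\|R_i\|\le1-\psi_i(T)<1$, its unique solution is (8). This solution has mean zero because each $R_i$ preserves that property. $\square$

Theorems 3.1 and 3.2 give the classification. Fix $a,\bar a$ and the state costs, subject to (A1) and (A2). Then existence for all choices of $b_i,m_i,c,x_0$ and information, uniqueness for all such choices, and (W) are equivalent.

Case (a) extends beyond quadratic costs. Put $\nu(dt)=dt+\delta_T(dt)$, and replace (2) by
$$
J_i=\mathbb E\Big[\int_0^Tk_i(t,v_i(t))\,dt+\int_0^Tl_i(t,x(t))\,\nu(dt)\Big].
$$
The functions $k_i,l_i$ may be random. They are jointly measurable and $C^1$ in the last variable.

**Theorem 3.3 (Convex control domains).** *Let $n=1$, $N=2$ and $\bar a=0$, with $a,b_i,c$ as in (A1). Restrict $v_i$ to a nonempty compact convex set $U_i$. Suppose that, for constants $\varepsilon,L>0$:*

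- *$k_i$ and $\nabla k_i$ are bounded, and $\langle\nabla k_i(t,v)-\nabla k_i(t,v'),v-v'\rangle\ge\varepsilon|v-v'|^2$ on $U_i$;*
- *$l_i(t,\cdot)$ is convex with $L$-Lipschitz derivative, and $l_i(\cdot,0),\partial_xl_i(\cdot,0)\in L^2(\nu\otimes\mathbb P)$.*

*Then there is exactly one Nash equilibrium point for every information structure.*

*Proof.* After multiplying the state by $\Phi^{-1}$, we may assume $a=0$. Fix a player and drop the index. Let $\eta$ be a continuous process bounded in $L^2(\Omega)$. The cost with state $\eta+X$, where $X=\int_0^\cdot bv\,dt$, is continuous and strongly convex in $v$. It has a unique minimizer, and we write $\mathcal B\eta$ for the resulting $X$. We verify an order-reversing form of Blackwell's contraction conditions [5]. For order methods in stochastic games, see also [9].

Let $v,v'$ be optimal for $\eta,\eta'$, and put
$$
D=X-X',\quad \Delta=\partial_xl(\cdot,\eta+X)-\partial_xl(\cdot,\eta'+X'),\quad \hat q(t)=P(t)\int_t^T\Delta\,d\nu .
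$$
Test the two variational inequalities by exchanging $v$ and $v'$ on an arbitrary progressive set, and add them. This gives
$$
\varepsilon|v-v'|^2\le-\hat q\,\dot D\qquad dt\,d\mathbb P\text{-a.e.} \tag{10}
$$

Suppose first that $\eta\ge\eta'-\delta$ for a constant $\delta\ge0$. Then $\Delta\ge0$ on $\{D>\delta\}$. By (10) and Fubini's theorem,
$$
\varepsilon\,\mathbb E\int_0^T1_{\{D>\delta\}}|v-v'|^2dt\le-\mathbb E\int_0^T\Delta\,(D-\delta)^+d\nu\le0 .
$$
So $(D-\delta)^+$ has derivative zero, and $D\le\delta$. In particular, $\mathcal B$ reverses order.

Suppose next that $\eta=\eta'-\delta$. By the preceding step, $0\le D\le\delta$. With $W=\delta-D$ we have $-LW\le\Delta\le0$. Hence $\hat q\le0$, and (10) shows that $W$ is nonincreasing. It follows that $|\hat q|\le L(T+1)W$. Using (10) again,
$$
-\dot W=\dot D\le\varepsilon^{-1}|b|^2|\hat q|\le CW .
$$
Thus $D\le(1-e^{-CT})\delta$.

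Combining the two steps, $|\eta-\eta'|\le\delta$ implies $|\mathcal B\eta-\mathcal B\eta'|\le(1-e^{-CT})\delta$. Since the $U_i$ are compact, the map
$$
(X_1,X_2)\mapsto\big(\mathcal B_1(x_0+\xi+X_2),\ \mathcal B_2(x_0+\xi+X_1)\big)
$$
acts on pairs of essentially bounded continuous processes. It is a strict contraction there, and its fixed points correspond one-to-one to equilibria. $\square$

## 4 LQ Example

We return to the costs (2) and ask whether the series (8) can be replaced by finitely many filtering equations.

**Example 4.1.** Let $n=1$, $N=2$ and $w=(w_0,w_1,w_2)$, with state noise $c_0(t)dw_0$. Let $\mathscr G^i$ be the augmented filtration generated by
$$
dy_i=\kappa_i(t)\xi(t)\,dt+dw_i,\qquad y_i(0)=0. \tag{11}
$$
The process $\Phi\xi$ is the centered uncontrolled state. So each player observes the uncontrolled state in private white noise. We assume:

**(A3)** The $\kappa_i$ are deterministic and measurable, and $|c_0|,|b_i|,|\kappa_i|$ are bounded and bounded away from zero.

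By Theorem 3.2 there is a unique equilibrium $(u_1,u_2)$. We say that $u_i$ has a *finite-dimensional filter* if, for some $k$,
$$
u_i(t)=H_0(t,\zeta(t))\ \text{ a.e.},\qquad d\zeta=H_1(t,\zeta)dt+H_2(t,\zeta)dy_i,\qquad\zeta(0)\in\mathbb R^k. \tag{12}
$$
Here $H_0,H_1,H_2$ are deterministic, Borel, and globally Lipschitz in $\zeta$. Their Lipschitz constants and their values at $\zeta=0$ belong to $L^2(0,T)$. This includes all finite systems of linear filters whose coefficients come from bounded solutions of Riccati equations.

**Theorem 4.1.** *In Example 4.1, assume (A1) and (A3).*

1. *If $g_1g_2>0$ on a set of positive Lebesgue measure, then neither $u_1$ nor $u_2$ has a finite-dimensional filter.*
2. *If $g_1=0$ a.e. or $g_2=0$ a.e., then both have one.*

*In particular, for constant $g_1,g_2$, such filters exist if and only if $g_1g_2=0$.*

*Proof.* Throughout, $\{i,j\}=\{1,2\}$. We write $\ell=(\Phi^{-1}c_0)^2$ for the variance rate of $\xi$.

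***Part 1.*** Choose $\tau\in(0,T)$ and a set $\mathcal T\subset(\tau,T)$ of positive measure on which $\gamma_1\gamma_2>0$. After removing a null set, we may assume that every neighborhood of each point of $\mathcal T$ meets $\mathcal T$ in positive measure.

***Step (i). Conditional expectations of Wiener integrals.***

Let $\mathcal H$ be the space of Wiener integrals of deterministic functions against $w$. Each $Z\in\mathcal H$ is a sum of integrals against $d\xi$, $dw_1$ and $dw_2$. Let $Z^\sharp\in L^2(0,T)$ be its integrand against $d\xi$. For $K\in L^2(0,\sigma)$,
$$
\int_0^\sigma K\,dy_i=\int_0^\sigma K\,dw_i+\int_0^\sigma\Big(\int_s^\sigma\kappa_iK\,dr\Big)d\xi(s). \tag{13}
$$
These variables form a subspace $\mathcal H^i_\sigma$, which is closed because the norm of (13) is equivalent to $\|K\|_{L^2}$. By Gaussianity, $P_i(\sigma)$ acts on $\mathcal H$ as the orthogonal projection onto $\mathcal H^i_\sigma$.

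Let $Z\in\mathcal H$ have no $dw_i$ component. Write $f=Z^\sharp$, $P_i(\sigma)Z=\int_0^\sigma K\,dy_i$ and $\phi=(P_i(\sigma)Z)^\sharp$. Orthogonality of the error to $\mathcal H^i_\sigma$ reads $K(s)=\kappa_i(s)\int_0^s\ell(f-\phi)\,dr$. By (13), $\phi$ is continuous and
$$
\phi'(s)=-\kappa_i^2(s)\int_0^s\ell(f-\phi)\,dr\quad(s<\sigma),\qquad\phi=0\ \text{ on }[\sigma,T]. \tag{14}
$$
For $\chi\in H^1(0,\sigma)$ with $\chi(\sigma)=0$, integration by parts gives
$$
\int_0^\sigma\kappa_i^{-2}\phi'\chi'\,ds+\int_0^\sigma\ell(\phi-f)\chi\,ds=0 .
$$
Taking $\chi=\phi$ shows that $\phi=:G^i_\sigma f$ depends only on $f|_{(0,\sigma)}$, and that $G^i_\sigma$ has norm at most one on $L^2(\ell\,ds)$. Taking $\chi=(\phi-1)^+$ and $\chi=\min(\phi,0)$, and then using (14), gives
$$
0\le f\le1\quad\Longrightarrow\quad 0\le G^i_\sigma f\le\min(1,C\sigma^2),\qquad|(G^i_\sigma f)'(s)|\le Cs. \tag{15}
$$

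***Step (ii). The equilibrium kernels are positive.***

By (6) and (8), $X_i(t)\in\mathcal H^i_t$. Write
$$
X_i(t)=\int_0^tK_i(t,s)\,dy_i(s),\qquad A_i(t,s)=1+X_i(t)^\sharp(s).
$$
The variable $\xi(r)+X_j(r)$ has no $dw_i$ component, and its $d\xi$ integrand equals $A_j(r,\cdot)$ on $(0,r)$. Since $\sigma\le r$ under $\rho^i_t$, equation (9) gives
$$
A_i(t,\cdot)=1-\int G^i_\sigma A_j(r,\cdot)\,\rho^i_t(d\sigma,dr). \tag{16}
$$
By Lemma 3.2, the right side defines a strict contraction on pairs in $C([0,T];L^2(\ell\,ds))$. By (15), it preserves the closed set $\{0\le A_1,A_2\le1\}$. The equilibrium pair is its fixed point, so it lies in this set. One more application of (15) and (16) yields
$$
\psi_i(T)\le A_i(t,s)\le1,\qquad|\partial_sA_i(t,s)|\le Cs. \tag{17}
$$

Define
$$
E_i=\operatorname{span}\big(\{1\}\cup\{A_i(t,\cdot)|_{(0,\tau)}:t\in\mathcal T\}\big)\subset L^2(0,\tau).
$$
Call a function *flat* if, off a null set, it equals a constant plus $O(s^2)$ as $s\downarrow0$. By (17), every element of $E_1$ and $E_2$ is flat.

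***Step (iii). Inverting the filter of Player $i$.***

For a Lipschitz function $f$ on $[0,\tau]$, put
$$
\mathcal D_if(s)=\int_0^s\ell f\,dr-\kappa_i^{-2}(s)f'(s).
$$
If $\mathcal D_if$ has a Lipschitz version, define $\mathcal N_if=\ell^{-1}(\mathcal D_if)'$. The operator $\mathcal N_i$ is linear, and $\mathcal N_i1=1$. By (14),
$$
\mathcal D_iG^i_\sigma f(s)=\begin{cases}\int_0^s\ell f\,dr,&s<\sigma,\\[2pt] \int_0^\sigma\ell\,G^i_\sigma f\,dr,&s>\sigma.\end{cases}
$$

Set
$$
B_\sigma(s)=\frac{\beta_i(\sigma)}{\psi_i(\sigma)^2}\int_\sigma^T\psi_i(r)A_j(r,s)\,\mu_i(dr).
$$
Then (16) reads $1-A_i(t,\cdot)=\psi_i(t)\int_0^tG^i_\sigma B_\sigma\,d\sigma$. For $t>\tau$ and a.e. $s<\tau$, we obtain
$$
\mathcal D_i(1-A_i(t,\cdot))(s)=\psi_i(t)\Big[\int_s^t\!\!\int_0^s\ell B_\sigma\,dr\,d\sigma+\int_0^s\!\!\int_0^\sigma\ell\,G^i_\sigma B_\sigma\,dr\,d\sigma\Big].
$$
The right side is Lipschitz in $s$, so $\mathcal N_i$ is defined on $E_i$. Differentiation in $s$ gives
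$$
Y(t,s):=\mathcal N_i(1-A_i(t,\cdot))(s)=\psi_i(t)\Big[\int_0^tB_\sigma(s)\,d\sigma-\omega(s)\Big], \tag{18}
$$
where
$$
\omega(s)=\int_0^sB_\sigma(s)\,d\sigma+\frac1{\ell(s)}\int_0^s\ell\,(B_s-G^i_sB_s)\,dr .
$$

We need two properties of $Y$. The first is that $Y(t,\cdot)$ *is not flat*. The functions $B_\sigma$ are nonnegative and uniformly bounded. By (A3), (17) and $\mu_i([\tau,T])>0$, they satisfy $B_\sigma\ge1/C$ for $\sigma\le\tau$. Also $0\le G^i_sB_s\le Cs^2$ by (15). Hence
$$
s/C\le\omega(s)\le Cs\quad\text{for a.e. small }s .
$$
So $\omega$ is not flat. On the other hand, $\int_0^tB_\sigma(\cdot)\,d\sigma$ is flat by (17). The first property now follows from (18).

The second property is a differential equation in $t$. Put
$$
V(t)=-\alpha_i(t)Y(t,\cdot)+\psi_i(t)^{-1}\int_t^T\psi_i(r)A_j(r,\cdot)\,\mu_i(dr).
$$
Both $Y$ and $V$ are absolutely continuous from $(\tau,T)$ to $L^2(0,\tau)$. Differentiating (18) in $t$ and using the Riccati equation gives, for a.e. $t$,
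$$
\dot Y=\beta_iV,\qquad\dot V=\gamma_i(Y-A_j). \tag{19}
$$

***Step (iv). Both $E_1$ and $E_2$ are infinite dimensional.***

Suppose that $\dim E_i<\infty$, and let $\mathcal L=\mathcal N_iE_i$. This finite-dimensional space contains $1$ and every $Y(t,\cdot)$ with $t\in\mathcal T$.

If an absolutely continuous function with values in a Hilbert space lies in a closed subspace for a.e. $t\in\mathcal T$, then so does its derivative. To see this, take difference quotients at density points of $\mathcal T$. We apply this fact twice to (19). Since $\beta_i,\gamma_i>0$ on $\mathcal T$, we get first $V(t)\in\mathcal L$, and then $A_j(t,\cdot)\in\mathcal L$, for a.e. $t\in\mathcal T$. By continuity and the choice of $\mathcal T$, the latter holds for every $t\in\mathcal T$.

Hence $E_j\subseteq\mathcal L$. The inclusion is strict, because $\mathcal L$ contains a function that is not flat. Therefore
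$$
\dim E_j<\dim\mathcal L\le\dim E_i .
$$
Now $E_j$ is finite dimensional as well, so the same argument gives $\dim E_i<\dim E_j$. This is a contradiction.

***Step (v). A finite-dimensional filter makes $E_i$ finite dimensional.***

Suppose that (12) holds. Conditioning on $\xi$ and using the Cameron–Martin theorem shows that the law of $y_i$ is equivalent to Wiener measure. So there is a probability $\mathbb Q$, equivalent to $\mathbb P$ on $\mathscr G^i_T$, under which $y_i$ is a Brownian motion. Stochastic integrals and almost sure identities are unchanged under $\mathbb Q$.

For $t>\tau$ we have
$$
\int_0^tK_i(t,s)\,dy_i(s)=X_i(\tau)+\int_\tau^t\Phi^{-1}b_i\big(H_0(r,\zeta(r))-\mathbb Eu_i(r)\big)dr ,
$$
where $\mathbb Eu_i$ is still the deterministic mean under $\mathbb P$. Take the $\mathbb Q$-conditional expectation given $\mathscr G^i_\tau$. Under $\mathbb Q$, the process $\zeta$ is Markov, and its dependence on the initial value is Lipschitz in $L^2$. Consequently
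$$
\int_0^\tau K_i(t,s)\,dy_i(s)=\Lambda_t\big(X_i(\tau),\zeta(\tau)\big)
$$
for a Lipschitz function $\Lambda_t:\mathbb R^{k+1}\to\mathbb R$.

Suppose that $k+2$ of the functions $K_i(t,\cdot)|_{(0,\tau)}$, $t>\tau$, were linearly independent. Under $\mathbb Q$, the corresponding integrals would form a non-degenerate Gaussian vector in $\mathbb R^{k+2}$. This vector would lie in a Lipschitz image of $\mathbb R^{k+1}$, which is impossible because such an image has Lebesgue measure zero.

These functions therefore span a space of dimension at most $k+1$. By (13), $\partial_sA_i=-\kappa_iK_i$, so $\dim E_i\le k+2$. This contradicts Step (iv) and proves the first assertion.

***Part 2.*** Suppose that $g_2=0$ a.e.; the other case is symmetric. We use two facts from Kalman–Bucy theory [16, Chapter 10]. First, the conditional mean of a linear Gaussian system, observed linearly in independent white noise, solves a linear SDE of the same dimension driven by the observation. Second, the Wiener integrals of the innovation up to time $t$ span the same space as those of the observation.

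Here $q_2=\mu_2(\{T\})z(T)$ belongs to $\mathcal H$ and does not depend on $t$. With $\hat\xi(t)=P_2(t)\xi(t)$, it follows that
$$
\hat q(t):=P_2(t)q_2=\int_0^t\chi(s)\big(dy_2-\kappa_2\hat\xi\,ds\big)
$$
for some deterministic $\chi\in L^2(0,T)$. By (3), $(\hat\xi,\hat q)$ is a finite-dimensional filter for $u_2$.

The vector $\Pi=(\xi,\hat\xi,\hat q,X_2)$ solves a linear SDE with deterministic square-integrable coefficients, driven by $(w_0,w_2)$. For $r\ge t$, the variable $P_1(t)(\xi(r)+X_2(r))$ is therefore a linear function of $P_1(t)\Pi(t)$, with bounded deterministic coefficients. By (3) and (7), $u_1(t)$ is an affine function of $X_1(t)$ and the Kalman–Bucy filter $P_1(t)\Pi(t)$. This pair is a finite-dimensional filter for $u_1$. $\square$

## 5 Concluding Remarks

For open-loop games with additive noise and information independent of the controls, we have shown the following.

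- Under (A1) and (A2), condition (W) is necessary and sufficient for the LQ mean-field game to be solvable for all control coefficients, noises, initial states and information structures. The equilibrium is then unique.
- Two players with a scalar state need no relation between their coefficients or their filtrations, and no restriction on the horizon. Without mean-field terms, this extends to the convex constrained games of Theorem 3.3.
- With the non-degenerate private observations (11) and simultaneous running costs, the equilibrium is given by the convergent series (8), but no finite-dimensional Lipschitz filter generates it. The feedback representation of [23] therefore has no counterpart of the form (12) in this setting.

The counterexamples of Theorem 3.1 use time-dependent control coefficients, so the classification is not asserted within the class of constant coefficients. We have not treated multiplicative noise or observations of the controlled state.
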